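# Footprints of First-Order Assertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic separation logic, every basic instruction turns first-order postconditions into first-order weakest preconditions. We ask how much of a finite heap a first-order precondition can make available to an arbitrary program, if it has to remain true when the heap is extended. If the underlying arithmetic lacks the finite cover property, as $(\mathbb Z,+)$ does, the answer is a number of cells bounded in terms of the assertion alone. A bound still exists when only extensions satisfying a given universal invariant are considered. In that form, and with any number of fields per cell, the statement characterizes the structures without the finite cover property. The proof shows that, over such structures, adding finitely many garbage cells reduces every first-order assertion to an $\exists\forall$ property of the original heap.

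## 1 Introduction

We investigate which programs can be specified without the separating connectives of separation logic (SL) [13] when the rest of the heap is unknown.

De Boer, Hiep and de Gouw [6] extend SL with a modality $[S]p$ for the weakest precondition of a statement $S$. They show that the basic instructions are *graceful*: if $p$ is first-order, then so is $[S]p$, up to equivalence. Loop-free programs inherit this property. For loops, consider
$$\textbf{while } x\neq y \textbf{ do } x:=[x]\textbf{ od}.$$
This program cannot fail under the first-order precondition
$$c\;:=\;(x=y\vee x\hookrightarrow-)\wedge\forall a,b\,(a\hookrightarrow b\to b=y\vee b\hookrightarrow-).$$
However, one dangling pointer elsewhere in the heap falsifies $c$. The assertion $c*\textbf{true}$ tolerates any surrounding heap, but it uses a separating connective.

Could a better designed data structure avoid this? It might carry back pointers, owner fields, or addresses in arithmetic progression. The surrounding heap might also be required to respect an invariant, such as the absence of sharing. That reachability is not first-order does not settle the question, because first-order assertions can exploit the finiteness of the heap. For example, without using the order of $\mathbb Z$, the assertion
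$$\mathit{arr}(x,y)\;:=\;x\hookrightarrow-\;\wedge\;\forall z\,\big(z\hookrightarrow-\to(z=x\vee z-1\hookrightarrow-)\wedge(z=y\vee z+1\hookrightarrow-)\big)$$
says that the domain of the heap is the nonempty interval $[x,y]$.

Our main result (Theorem 4.3) is that no such design works, provided the arithmetic lacks Keisler's finite cover property and the invariant is universal. If a first-order assertion holds in a heap and in all its admissible extensions, then a subheap of bounded size is already safe for every program that the assertion makes safe. Conversely, every arithmetic with the finite cover property admits a counterexample, for a suitable invariant and number of fields.

In particular, graceful programs over $(\mathbb Z,+)$ have bounded footprints. Theorem 4.6 determines the reducts of Presburger arithmetic for which this holds. Section 5 proves a bound for typed heaps in which locations have only equality and data may carry any arithmetic.

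## 2 Syntax and semantics

An *arithmetic* is an infinite first-order structure $\mathcal M$ with universe $M$. Its first-order formulas are called *arithmetic formulas*, and any of them may be used as a Boolean expression.

Fix a number $k\ge1$ of fields. The setting of [6] has $M=\mathbb Z$ and $k=1$. A heap is a finite partial function $h:M\rightharpoonup M^k$. We identify it with its graph, a finite subset of the set $C=M^{1+k}$ of *cells*. Two heaps *agree on* $Z\subseteq M$ if their restrictions to $Z$ are equal. A state is a pair $(h,s)$ of a heap and a store.

First-order assertions are built from arithmetic formulas and atoms $e\hookrightarrow(e_1,\dots,e_k)$ by the classical connectives and quantifiers over $M$.

Programs are built from assignment, look-up, mutation, allocation and de-allocation by sequencing, conditionals and loops. Allocation chooses any unallocated location. Accessing an unallocated location, by reading, writing or disposing it, fails. A program $S$ is *safe* at $(h,s)$ if no run fails, that is, if $h,s\models[S]\textbf{true}$. It has a *bounded footprint* if there is $N$ such that, whenever $S$ is safe at $(h,s)$, it is safe at some $(h_0,s)$ with $h_0\subseteq h$ and $|h_0|\le N$.

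Our upper bounds use only the following standard properties of programs (cf. [19]).

**Lemma 2.1 (Runs).**

(a) If $S$ can fail from $(h,s)$, there is a finite $Z$ such that $S$ can fail from every $(h',s)$ where $h'$ agrees with $h$ on $Z$.

(b) If $S$ is safe at $(h_0,s)$ and $h_0\subseteq h$, then $S$ is safe at $(h,s)$, and no run from $(h,s)$ accesses a cell of $h\setminus h_0$.

*Proof.* For (a), take the locations accessed or allocated by a failing run. For (b), cut a run from $h$ at its first failure or first access to $h\setminus h_0$. Deleting $h\setminus h_0$ throughout gives a failing run from $h_0$. ∎

The arithmetic *lacks the finite cover property*, or is *nfcp* [10], if every formula $\theta(\bar x;\bar y)$ has a number $n$ with the following property: every finite unsatisfiable set of instances $\theta(\bar x;\bar b)$ has an unsatisfiable subset of size at most $n$. Examples are pure equality, $(\mathbb Z,+)$, the natural numbers with bitwise exclusive or, and algebraically closed fields. Structures that define an infinite linear order are not nfcp.

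A *restricted formula* has the form
$$Q_1z_1\cdots Q_nz_n\,\theta(z_1,\dots,z_n;\bar x),$$
where $\theta$ is arithmetic and each $z_i$ stands for a cell. It is evaluated in a finite set $P\subseteq C$, over which the $z_i$ range. The classes $\Sigma_n$ and $\Pi_n$ count blocks of these cell quantifiers only. On nonempty sets, each class is closed under conjunction and disjunction.

A *heap invariant* is a $\Pi_1$ formula. Examples are "no two cells have the same successor" and "the back pointer of an allocated successor points back".

We use three published results.

**Fact 2.2 (Shelah [16, II.2 and II.4]).** It suffices to check nfcp for formulas in which $\bar x$ is a single variable. If $\mathcal M$ is nfcp, then every formula $\theta(\bar x;\bar y)$ has a *tree bound* $d$: the inner nodes of the complete binary tree of depth $d$ cannot be labelled by instances of $\theta$ so that every branch is satisfiable. Here a branch asserts the label where it turns left and denies it where it turns right. In particular, every uniformly definable family of sets has finite VC dimension.

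**Fact 2.3 (Restricted quantifier collapse [9]; see [4, Theorem 1]).** If $\mathcal M$ is nfcp, every first-order assertion is equivalent on nonempty heaps to a restricted formula.

**Fact 2.4 (Vapnik–Chervonenkis [18]).** For all $d$ and $\eta>0$ there is $L$ as follows. For every probability distribution on a finite set and every family of subsets of VC dimension at most $d$, there is a sequence of $L$ points in which the frequency of each set of the family is within $\eta$ of its probability.

**Lemma 2.5 (Sampling).** Let $R\subseteq A\times B$, with $A,B$ finite and nonempty, and let the sets $R(a,\cdot)$ have VC dimension at most $d$. Suppose that for every distribution on $A$, some set $R(\cdot,b)$ has probability at least $\gamma$. Then there is a sequence $b_1,\dots,b_L$, with $L=L(d,\eta)$, such that every $a$ is related to at least $(\gamma-\eta)L$ of its entries.

*Proof.* By the minimax theorem, some distribution on $B$ gives every $R(a,\cdot)$ probability at least $\gamma$. Apply Fact 2.4. ∎

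## 3 A normal form modulo garbage

Throughout this section $\mathcal M$ is nfcp. Let $\Delta$ be a finite set of arithmetic formulas $\theta(\bar z;\bar x)$, with cell variables $\bar z$ and value variables $\bar x$. Let $Z\subseteq M$ be finite.

A finite set $P'\supseteq P$ of cells is a *$(\Delta,Z)$-extension* of $P$ if, for all $\theta\in\Delta$ and $\bar b$ from $Z$, the formula $\theta(\bar z;\bar b)$ has a solution in $P$ whenever it has one in $P'$. This relation is transitive.

**Theorem 3.1 (Normal form).** Let $\mathcal M$ be nfcp. For every restricted formula $\varphi(\bar x)$ and every finite $\Delta$ there is a $\Sigma_2$ formula $\varphi^\circ(\bar x)$ as follows. For every finite $Z$, every finite nonempty $P\subseteq C$ has a $(\Delta,Z)$-extension $P'$ such that, for all $\bar b$ from $Z$,
$$P'\models\varphi(\bar b)\quad\text{iff}\quad P\models\varphi^\circ(\bar b).$$

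To see the idea, consider the $\forall\exists$ statement that every cell points to an allocated location. We add a fresh copy of each small configuration that occurs often. In a long cyclic list this adds short detached pieces of list, and the statement becomes false. If all cells point to one root, it adds more cells pointing to that root. The statement then remains true, but one witness serves all cells. In general, a $\forall\exists$ statement survives only if boundedly many witnesses suffice. This lets us exchange two blocks of quantifiers.

Until the proof of Theorem 3.1, fix a formula
$$\chi(\bar y;\bar x)\;=\;\forall\bar z\,\exists\bar w\;\theta(\bar y,\bar z,\bar w;\bar x),\qquad m=|\bar z|\ge1 .$$
Enlarge $\Delta$ so that it contains $\theta$ and equality of cells, and is closed under negation. Let $r$ bound the number of cell variables in its formulas, and put $\varepsilon=1/(5r)$. All constants chosen below are independent of $P$ and $Z$.

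A *test* is a subset of $C^m$ defined as follows. Take a formula of $\Delta$, replace each cell variable by a cell or by one of $v_1,\dots,v_m$, and replace each value variable by an element of $M$. The test is *over* $(A,Z)$ if these cells lie in $A$ and these values lie in $Z$.

Tests have finitely many syntactic shapes, so with selector parameters they are the instances of a single formula. Hence nfcp and Fact 2.2 apply to tests, and arithmetic formulas can quantify over them.

A *type* is a set of tests that contains exactly one test from each complementary pair. A type is a *limit* of $P$ if any $K$ of its members, repetitions allowed, have a common point in $P^m$. The next lemma fixes $K$.

**Lemma 3.2 (Codes).** There are $K$ and $L$ such that, for every finite nonempty $P$:

(a) Any finitely many members of a limit have a common point in $C^m$.

(b) Every limit $t$ has a *code*: a sequence $\alpha\in(P^m)^L$ such that each member of $t$ contains at least $(1-\varepsilon)L$ entries of $\alpha$.

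(c) The codes of limits are defined in $P$ by a $\Sigma_1$ formula that does not depend on $P$.

*Proof.* Part (a) holds once $K$ is at least the nfcp number for tests.

For (b), let $A$ be the finite set of traces $X\cap P^m$ with $X\in t$, and take any distribution on $A$. The sets $\{X\in A:\bar a\in X\}$, for $\bar a\in P^m$, have bounded VC dimension. Fact 2.4 gives a sample from $A$ that approximates their probabilities within $\varepsilon/2$. Choose $K$ at least the length of this sample. The sampled traces then have a common point $\bar a$, so the traces containing $\bar a$ have probability at least $1-\varepsilon/2$. Lemma 2.5 with $\eta=\varepsilon/2$ yields a code.

For (c), it is an arithmetic condition on $\alpha$ that every test contains at most $\varepsilon L$ or at least $(1-\varepsilon)L$ of its entries. Under this condition, the tests containing a majority of the entries form a type $t_\alpha$. This is the only type that $\alpha$ can code. For each $\bar a\in P^m$, consider the following condition on unknown tests $X_1,\dots,X_K$:
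$$X_1,\dots,X_K\in t_\alpha\quad\text{and}\quad\bar a\notin X_1\cap\dots\cap X_K .$$
The type $t_\alpha$ is a limit exactly when these conditions are jointly unsatisfiable. They are instances of one arithmetic formula, with parameters $\alpha,\bar a$. By nfcp, they are jointly unsatisfiable exactly when some $n$ of them are, for a fixed $n$. Quantifying existentially over the corresponding $\bar a_1,\dots,\bar a_n\in P^m$ gives a $\Sigma_1$ formula. ∎

We now construct the garbage. A *block* is a pair $\beta=(\alpha,j)$, where $\alpha$ is a code of a limit and $0\le j\le r$. A *name* is a pair $(\beta,i)$ with $1\le i\le m$. Order the finitely many blocks arbitrarily.

Let $A\supseteq P$ be a finite set of cells. A *realization over* $(A,Z)$ chooses in turn a tuple $g_\beta\in C^m$ for each block $\beta=(\alpha,j)$. This tuple must lie in every member of $t_\alpha$ that is over $(A_\beta,Z)$, where $A_\beta$ consists of $A$ and the cells chosen for earlier blocks. There are finitely many such tests, so realizations exist by Lemma 3.2(a). The name $(\beta,i)$ denotes the $i$-th cell of $g_\beta$. Different names may denote the same cell.

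*Random replacement* replaces each $g_\beta$ by a uniformly random entry of the code of $\beta$, independently for different blocks. It turns each name $e$ into a random cell $e^*\in P$.

**Lemma 3.3 (Replacement).** Fix a realization over $(A,Z)$. Consider sentences obtained from formulas of $\Delta$ by substituting names or cells of $A$ for the cell variables, and elements of $Z$ for the value variables.

(a) Random replacement changes the truth value of such a sentence with probability at most $r\varepsilon$.

(b) Any $K$ true such sentences remain true under some replacement of the tuples $g_\beta$ by tuples in $P^m$.

*Proof.* Replace the blocks from last to first. When $\beta=(\alpha,j)$ is reached, all later blocks have been replaced by cells of $P$. The current sentence, read as a condition on $g_\beta$, is therefore a test over $(A_\beta,Z)$. So it is true exactly when this test belongs to $t_\alpha$.

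A random entry of $\alpha$ changes the truth value with probability at most $\varepsilon$. At most $r$ blocks occur in the sentence, which gives (a). For (b), replace $g_\beta$ by a common point in $P^m$ of the $K$ current tests. ∎

Fix a realization over $(P,Z)$, and let $G(P)$ be the set of cells denoted by names. For $a\in P$, the constant sequence with entry $(a,\dots,a)$ codes a limit containing the test $v_1=a$. Hence $P\subseteq G(P)$. By Lemma 3.3(b), $G(P)$ is a $(\Delta,Z)$-extension of $P$.

For an $m$-tuple $\bar e$ of names, put
$$t(\bar e)=\{X\text{ a test}:\Pr[\bar e^*\in X]>1/2\}.$$
This set does not depend on the realization. If $\bar e$ lists the names of a block $(\alpha,j)$ in order, then $t(\bar e)=t_\alpha$.

**Lemma 3.4 (Independence).** The set $t(\bar e)$ is a limit of $P$. Moreover, let $X$ be a test whose values lie in $Z$ and whose cells are given by names from blocks not occurring in $\bar e$. Then $\bar e\in X$ iff $X\in t(\bar e)$.

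*Proof.* Given finitely many tests, take an auxiliary realization over a pair $(A,Z')$ containing all their parameters. By Lemma 3.3(a), each of these tests contains $\bar e^*$ with probability at least $1-r\varepsilon$ or at most $r\varepsilon$, according as it does or does not contain $\bar e$ in that realization. So $t(\bar e)$ is a type. By Lemma 3.3(b), it is a limit.

Return to the fixed realization. Random replacement turns $X$ into a random test $X^*$ that is independent of $\bar e^*$. The statements $\bar e\in X$ and $\bar e^*\in X^*$ differ with probability at most $r\varepsilon$. For each fixed $\bar a\in P^m$, so do $\bar a\in X$ and $\bar a\in X^*$. Thus $\bar e\in X$ and $\bar e^*\in X$ agree with probability at least $1-2r\varepsilon=3/5$. ∎

A witness $\bar w$ for $\bar z$ may have components that belong to $\bar z$ itself. To allow for this, let $\theta^+$ be the disjunction of all formulas obtained from $\theta$ by replacing some, possibly none, of the variables $\bar w$ by variables from $\bar z$.

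**Lemma 3.5 (Exchange).** There is $N$ such that, for all $\bar y$ from $G(P)$ and $\bar b$ from $Z$, the following holds in $G(P)$:
$$\forall\bar z\,\exists\bar w\;\theta(\bar y,\bar z,\bar w;\bar b)\quad\leftrightarrow\quad\exists\bar w_1\cdots\exists\bar w_N\,\forall\bar z\,\bigvee_{i\le N}\theta^+(\bar y,\bar z,\bar w_i;\bar b).$$

*Proof.* The implication from right to left is immediate. Assume the left-hand side. We show that for every distribution on $m$-tuples $\bar e$ of names, there is $\bar w$ in $G(P)$ such that $\theta^+(\bar y,\bar e,\bar w;\bar b)$ has probability at least a constant $\gamma>0$. Lemma 2.5, with error $\gamma/2$, then gives the right-hand side.

Let $d$ be the tree bound for tests, and put
$$\delta=\frac1{4K},\qquad\eta=\frac{\delta^d}{4rm^2},\qquad\gamma=\frac{\eta^m\delta^d}2 .$$

*Step 1: fix the frequent names.* Call a coordinate *fixed* if a single name has probability $1$ there. While some name has probability greater than $\eta$ at a coordinate that is not fixed, condition on that name occurring there. This stops after at most $m$ steps, on an event of probability at least $\eta^m$.

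Let $I$ be the set of coordinates that are not fixed. If $I$ is empty, only one tuple remains, and we take a witness for it. Otherwise choose $i_0\in I$. Write $\bar e'$ for $\bar e$ with every coordinate outside $I$ overwritten by $e_{i_0}$.

*Step 2: find a limit.* There is a further event, of conditional probability at least $\delta^d$, on which each test belongs to $t(\bar e')$ with probability less than $\delta$ or greater than $1-\delta$. If there were none, we could repeatedly split events by a test into two parts of relative probability at least $\delta$, down to depth $d$. Every branch would be contained in some $t(\bar e')$, and so be satisfiable by Lemma 3.2(a). This contradicts the choice of $d$.

Condition on this event. Let $t$ be the type consisting of the tests that belong to $t(\bar e')$ with probability greater than $1-\delta$. Since $K\delta<1$, any $K$ members of $t$ lie in a common $t(\bar e')$. So $t$ is a limit of $P$. At each coordinate in $I$, each name now has probability at most $\eta/\delta^d=1/(4rm^2)$.

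*Step 3: take a witness for the limit.* Choose names for $\bar y$. Together with the names at the coordinates outside $I$, they use at most $r$ blocks. Hence there is a block $\beta=(\alpha,j)$ with $t_\alpha=t$ that differs from all of these.

For $i\notin I$, the test $v_i=v_{i_0}$ belongs to every $t(\bar e')$, and so to $t$. Thus every cell of $g_\beta$ has a name $(\beta,i)$ with $i\in I$.

Let $\bar f$ have the name $(\beta,i)$ at each $i\in I$, and the fixed names elsewhere. By assumption, $\theta(\bar y,\bar f,\bar w;\bar b)$ holds for some $\bar w$ in $G(P)$. Name $\bar w$ so that its names in $\beta$ have indices in $I$. In this sentence, replace each name $(\beta,i)$ by $v_i$. The result is a test $X$ that mentions only variables $v_i$ with $i\in I$. Its cells are named in at most $r$ blocks, all different from $\beta$. Since $g_\beta\in X$, Lemma 3.4 gives $X\in t$.

*Step 4: transfer the witness.* With probability at least $3/4$, we have $X\in t(\bar e')$. The blocks used in $X$ have at most $rm$ names. So with probability at least $1-rm\cdot m/(4rm^2)=3/4$, none of these names occurs in $\bar e'$. If both events occur, Lemma 3.4 gives $\bar e'\in X$. This statement is one of the disjuncts of $\theta^+(\bar y,\bar e,\bar w;\bar b)$.

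The conditional probability is therefore at least $1/2$, and the original probability is at least $\gamma$. ∎

**Proof of Theorem 3.1.** We use induction on $n$, where $\varphi\in\Sigma_n$. For $n\le2$, take $\varphi^\circ=\varphi$ and $P'=P$.

Let $n\ge3$, with all $n$ blocks nonempty. The last two blocks of $\varphi$, with the matrix, have the form $\chi$ or $\neg\chi$. Carry out the construction above for this $\chi$. Lemma 3.5 exchanges these two blocks, after which the first of them merges with the preceding block. So on $G(P)$, with parameters from $Z$, the formula $\varphi$ is equivalent to a fixed $\Sigma_{n-1}$ formula $\varphi_1$. Its matrix is a Boolean combination of substitution instances of $\theta$.

We translate $\varphi_1$ into a formula about $P$. A quantifier over $G(P)$ can range over names $((\alpha,j),i)$ instead. It thus becomes a finite disjunction or conjunction over $(j,i)$, together with quantifiers over the $mL$ cells of $\alpha$, guarded by the $\Sigma_1$ formula of Lemma 3.2(c).

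By Lemma 3.3(a), the truth value of an instance of $\theta$ on names is its majority value under random replacement. For fixed indices $(j,i)$, this is an arithmetic condition on the codes and $\bar x$, after distinguishing which codes are equal.

A $\Sigma_1$ guard adds no alternation, whether it is conjoined under an existential block or used as a premise under a universal block. We obtain a $\Sigma_{n-1}$ formula $\varphi_2$, independent of $P$ and $Z$, such that
$$G(P)\models\varphi(\bar b)\quad\text{iff}\quad P\models\varphi_2(\bar b).$$

Let $\varphi^\circ$ be the formula that the induction hypothesis gives for $\varphi_2$. Given $P$ and $Z$, let $P_1$ be the corresponding extension of $P$, and put $P'=G(P_1)$. Then $P'$ is a $(\Delta,Z)$-extension of $P$, and $P'\models\varphi(\bar b)$ iff $P_1\models\varphi_2(\bar b)$ iff $P\models\varphi^\circ(\bar b)$. ∎

## 4 Expressiveness of first-order preconditions

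### 4.1 Bounded footprints

We first specialize the normal form to heaps.

**Lemma 4.1 (Normal form for heaps).** Let $\mathcal M$ be nfcp, $p$ a first-order assertion and $u$ a heap invariant. There is a $\Sigma_2$ formula $p^\circ$ as follows. For every nonempty $h$ with $h,s\models u$ and every finite $Z$, some heap $h'\supseteq h$ agrees with $h$ on $Z$ and satisfies $u$, and
$$h',s\models p\quad\text{iff}\quad h,s\models p^\circ .$$

*Proof.* Apply Fact 2.3 and Theorem 3.1, after adding to $Z$ the values of the free variables of $p$ and $u$. Put three formulas into $\Delta$:

- "$z_1$ and $z_2$ are distinct cells with the same address", which makes the extension a heap;
- the negated matrix of $u$, which makes it satisfy $u$;
- "$z_1$ has address $x$", which keeps the new addresses outside $Z$. ∎

Call $p$ *$u$-robust* at $(h,s)$ if $h,s\models u$ and every heap $h'\supseteq h$ that satisfies $u$ also satisfies $p$. In SL this reads
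$$h,s\models u\wedge(\textbf{true}\mathrel{-\!\!*}(u\to p)).$$

**Lemma 4.2 (Small subheap).** Under the hypotheses of Lemma 4.1 there is $N$ as follows. If $p$ is $u$-robust at $(h,s)$, there is $h_0\subseteq h$ with $|h_0|\le N$ such that, for every finite $Z$, some heap agreeing with $h_0$ on $Z$ satisfies $u\wedge p$ with the store $s$.

*Proof.* If $h$ is empty, take $h_0=h$. Otherwise the extension given by Lemma 4.1 satisfies $p$ by robustness, so $h,s\models p^\circ$. Let $h_0$ be a nonempty subheap of bounded size that contains the witnesses for the existential block of $p^\circ$. Universal formulas pass to subheaps, so $h_0,s\models u\wedge p^\circ$. Apply Lemma 4.1 to $h_0$. ∎

**Theorem 4.3 (Characterization).** For every arithmetic $\mathcal M$, the following are equivalent.

1. $\mathcal M$ is nfcp.
2. For every number of fields, every heap invariant $u$ and every first-order assertion $p$, there is $N$ as follows. Whenever $p$ is $u$-robust at $(h,s)$, there is $h_0\subseteq h$ with $|h_0|\le N$ such that every program $S$ with $\models\{u\wedge p\}\,S\,\{\textbf{true}\}$ is safe at $(h_0,s)$.

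By Lemma 2.1(b), no run of any such program from $(h,s)$ accesses a cell of $h\setminus h_0$.

*Proof.* Assume 1, and take $h_0$ from Lemma 4.2. Suppose $S$ can fail from $(h_0,s)$, and take $Z$ from Lemma 2.1(a). Some heap that agrees with $h_0$ on $Z$ satisfies $u\wedge p$, and $S$ can fail from it. So the triple is not valid.

Now suppose $\mathcal M$ is not nfcp. Then some formula $\theta(\bar x;\bar y)$ has minimal unsatisfiable sets of instances $\theta(\bar x;\bar b_1),\dots,\theta(\bar x;\bar b_n)$ for arbitrarily large $n$. By minimality there are $\bar a_1,\dots,\bar a_n$ such that $\theta(\bar a_i;\bar b_j)$ holds exactly when $i\ne j$.

Use cells $z$ with a field *next* and tuples of fields $\bar x(z)$ and $\bar y(z)$. Let $u$ be
$$\forall z\,\forall z'\,\big(\theta(\bar x(z);\bar y(z'))\leftrightarrow z\ne z'\big).$$
Let $S$ and $p$ be the list traversal and the assertion $c$ of the introduction, both referring to *next*. Then $\{u\wedge p\}\,S\,\{\textbf{true}\}$ is valid.

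Let $h$ be an acyclic list of $n$ cells from $s(x)$ to $s(y)$, whose $i$-th cell stores $\bar a_i,\bar b_i$. It satisfies $u\wedge p$. No proper extension satisfies $u$, since a new cell $z$ would need $\theta(\bar x(z);\bar b_j)$ for all $j$. So $p$ is $u$-robust at $(h,s)$. But $S$ fails on every proper subheap of $h$, so 2 is false. ∎

**Corollary 4.4 (Graceful programs).** Over an nfcp arithmetic, if $[S]\textbf{true}$ is equivalent to a first-order assertion, then $S$ has a bounded footprint. In particular, this holds for every graceful program.

*Proof.* By Lemma 2.1(b), $[S]\textbf{true}$ is $\textbf{true}$-robust wherever it holds. Apply Theorem 4.3. ∎

Recall that an assertion is *precise* if, in each state, at most one subheap satisfies it. In the next corollary $q$ may be defined by any means, including recursion.

**Corollary 4.5 (Precise assertions).** Over an nfcp arithmetic, if $q$ is precise and $q*\textbf{true}$ is equivalent to a first-order assertion, then the heaps satisfying $q$ have bounded size.

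*Proof.* Let $h,s\models q$. Apply Lemma 4.2 to $q*\textbf{true}$, with $u=\textbf{true}$ and $Z=\mathit{dom}(h)$. We obtain a bounded $h_0\subseteq h$ and a heap $h'$ that satisfies $q*\textbf{true}$ and agrees with $h_0$ on $\mathit{dom}(h)$. Then $h\cup h'$ is a heap, and its only subheap satisfying $q$ is $h$. Hence $h\subseteq h'$, and so $h=h_0$. ∎

For example, over $(\mathbb Z,+)$ the assertion $\mathit{arr}(x,y)$ is first-order, whereas $\mathit{arr}(x,y)*\textbf{true}$ is not.

### 4.2 Linear arithmetic

For linear arithmetics the characterization needs neither invariants nor additional fields. Call $\mathcal M$ *uniformly finite* if, for each formula $\theta(x;\bar y)$, the finite sets of the form $\{a:\theta(a;\bar b)\}$ have bounded size.

**Theorem 4.6 (Reducts of Presburger arithmetic).** Let $\mathcal M$ have universe $\mathbb Z$, with all its functions and relations definable in $(\mathbb Z,+,<)$. Let $k=1$. The following are equivalent.

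1. $\mathcal M$ is uniformly finite.
2. $\mathcal M$ is nfcp.
3. Every graceful program has a bounded footprint.

*Proof.* For 1 ⇒ 2, it suffices by Fact 2.2 to consider a formula $\theta(x;\bar y)$ with a single variable $x$. By Presburger's quantifier elimination, there is $D$ such that every instance is $D$-periodic near $+\infty$ and near $-\infty$. So the instances fall into at most $4^D$ classes modulo finite symmetric difference.

Given finitely many instances with empty intersection, choose one from each class that occurs. Let $Y$ be the intersection of the chosen instances. Each other instance excludes only finitely many points of $Y$, so $Y$ is finite. Uniform finiteness, applied to conjunctions of $4^D$ instances, bounds $|Y|$ by a constant $n$. Adding one instance to exclude each point of $Y$ gives an unsatisfiable subset of size at most $4^D+n$.

The implication 2 ⇒ 3 is Corollary 4.4.

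For 3 ⇒ 1, we use the simulation of random assignment from [6]. Given $\theta$, let $S$ be
$$x:=\textbf{cons}(w);\ \textbf{dispose}(x);\ \textbf{if }\theta(x;\bar y)\textbf{ then }x:=[x]\textbf{ else }x:=x\textbf{ fi}.$$
This program is loop-free and hence graceful. Moreover,
$$[S]\textbf{true}\;\equiv\;\forall x\,(\theta(x;\bar y)\to x\hookrightarrow-).$$
A bound on its footprint therefore bounds the finite sets defined by $\theta$. ∎

## 5 Extensions

**Assertions that depend on finitely many locations.** The normal form also applies to assertions that are not preserved by heap extension. Say that $Z$ *decides* $p$ at $(h,s)$ if, with the store $s$, the assertion $p$ has the same truth value on all heaps that agree with $h$ on $Z$. Call $p$ *continuous* if some finite set decides it at each state.

**Theorem 5.1 (Uniform continuity).** Over an nfcp arithmetic, every continuous first-order assertion $p$ has a bound $B$ such that, at each state, a set of at most $B$ locations decides $p$.

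*Proof.* Apply Lemma 4.1 with a deciding set as $Z$. This shows that $p\equiv p^\circ$ on nonempty heaps, and likewise for $\neg p$. So there is $N$ such that every state $(h,s)$ has a *core*: a subheap $h_0$ with $|h_0|\le N$ such that $p$ has the same truth value on all heaps between $h_0$ and $h$. We suppress the store, on which no bound below depends.

First we bound a deciding set in terms of $|h|$. Call a heap $g$ *bad* if $|g|\le N$, it is disjoint from $h$, and $p$ has different values on $h\uplus g$ and $h$. A set $Y\supseteq\mathit{dom}(h)$ decides $p$ at $h$ exactly when it meets the domain of every bad heap. Necessity is clear. For sufficiency, if $h'$ agrees with $h$ on $Y$ and gives $p$ a different value, then its core minus $h$ is bad and avoids $Y$.

For a finite deciding set $Z$, the conditions "$g$ is bad and $a\notin\mathit{dom}(g)$", with $a\in Z$, are jointly unsatisfiable. For fixed $|h|$ they are instances of one arithmetic formula. By nfcp, boundedly many of them are unsatisfiable. The corresponding locations, together with $\mathit{dom}(h)$, decide $p$.

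Now let $h$ be arbitrary, with core $h_0$. For $i=0,\dots,N$, choose a deciding set $Y_i\supseteq\mathit{dom}(h_i)$ for $h_i$ as above, and let $h_{i+1}$ be the restriction of $h$ to $Y_i$. Then $h_i\subseteq h_{i+1}\subseteq h$, and $Y=\bigcup_iY_i$ has bounded size.

Let $h'$ agree with $h$ on $Y$, and let $h'_0$ be its core. The $N+1$ sets $h_{i+1}\setminus h_i$ are disjoint, so one of them misses $h'_0$. For this $i$, the heap $h_i\cup h'_0$ lies between $h'_0$ and $h'$, and agrees with $h_i$ on $Y_i$. Hence $p$ has the same value on $h'$, on $h_i\cup h'_0$, on $h_i$ and on $h$. ∎

The *distance* of a location from a tuple $\bar a$ is the least number of pointers followed to reach it. The *$d$-ball* of $\bar a$ consists of $\bar a$ and the cells whose addresses have distance less than $d$.

**Corollary 5.2 (Garbage-insensitive assertions).** Over an nfcp arithmetic, suppose the truth value of a first-order assertion $p(\bar x)$ is unchanged by deleting the cells unreachable from $\bar x$. Then, for some $d$, it is unchanged by deleting the cells outside the $d$-ball of $\bar x$.

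*Proof.* The reachable locations decide $p$, so $p$ is continuous and has cores of size at most $N$. Put $d=2N+1$, and take cores of a heap $h$ and of its $d$-ball. For some $i<d$, neither core has a cell at distance exactly $i$ in $h$. The union of either core with the $i$-ball then has the $i$-ball as its reachable part. So $p$ has the same value on $h$, on the $i$-ball and on the $d$-ball. ∎

**Typed heaps.** The counterexample in Theorem 4.6 applies arithmetic to addresses. Suppose instead that locations form an infinite sort with equality only. Each cell has $k$ pointer fields and a datum from an arbitrary structure, such as $(\mathbb Z,+,\times,<)$. Assertions quantify over both sorts. Without an invariant, the bound then holds whatever the data structure is.

**Theorem 5.3 (Arbitrary data).** For typed heaps, every first-order assertion $p$ has a number $d$ as follows. If $p$ is $\textbf{true}$-robust at $(h,s)$, then every $S$ with $\models\{p\}\,S\,\{\textbf{true}\}$ is safe on the $d$-ball in $h$ of the free location variables of $p$.

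*Proof.* Fix $s$ and a finite set $\Lambda$ of data containing those of $h$. A *model* $(A,g)$ is a heap $g$ with data in $\Lambda$, together with a finite nonempty set $A$ of locations that includes those occurring in $g$. We compare balls up to renaming of locations.

A *formula of rank $0$ and depth $d$* is any property of a tuple that depends only on its $d$-ball. A formula of rank $\rho+1$ is a Boolean combination of formulas $\exists\bar z\,\psi$, where $\psi$ has rank $\rho$ and the possibly empty tuple $\bar z$ ranges over $A$. The *width* of a formula is the largest number of free variables of a subformula.

For given rank, depth, width and $\Lambda$, there are finitely many formulas up to equivalence. Data quantifiers can therefore be replaced by finite disjunctions. So $p$ is equivalent to a formula whose rank, depth $d$ and width $n$ are bounded independently of $\Lambda$ and $s$. This equivalence holds on models with at least $n$ unused locations, if we take $n$ at least the number of variables of a prenex form of $p$.

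Let $t$ bound the number of locations in a $d$-ball of $n$ locations. A *patch* consists of at most $t$ new locations. Some of them are allocated, with data in $\Lambda$ and with pointers into the patch or into $A$. A patch is specified by one of finitely many templates and a tuple of *attachments* in $A^{kt}$.

Let $H(A,g)$ be obtained by adding $n+1$ disjoint copies of every patch. This includes more than $n$ unused locations. Each location of $H(A,g)$ is named by a label from a finite set and a tuple of attachments. An old location $a$ has a special label and the attachments $(a,\dots,a)$.

Let $\psi$ have rank $0$, and fix labels for $\bar y$. We claim that the truth of $\exists\bar z\,\psi(\bar y,\bar z)$ in $H(A,g)$ depends only on the $(t+1)$-ball in $g$ of the attachments $\bar c$ of $\bar y$.

Let $f$ be an isomorphism from this ball to the ball of $\bar c'$ in another model $(A',g')$. Extend $f$ to the patches that meet $\bar y$. Take a witness $\bar z$, and let $T$ be the set of at most $t$ locations in the $d$-ball of $\bar y\bar z$. Choose $1\le i\le t+1$ such that no element of $T$ has distance exactly $i$ from $\bar c$. Call an element of $T$ *near* if it lies in a patch meeting $\bar y$ or has distance less than $i$ from $\bar c$. Call it *far* otherwise.

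Within the ball, cells at near addresses point only to near locations. Cells at far addresses never point into a patch meeting $\bar y$. So the far part of the ball, with its pointers to near locations mapped by $f$, is a patch over $A'$. Map it to a copy of that patch which avoids $f(\bar y)$, and map the near locations by $f$. This is an isomorphism of $d$-balls, which proves the claim.

By the claim, formulas of rank $1$ over $H(A,g)$ become formulas of rank $0$ over $(A,g)$. The remaining quantifiers become finite disjunctions over labels and quantifiers over attachments. The rank thus drops by one, and the new depth and width are bounded independently of $\Lambda$.

Iterating gives a composite $H^*$ of such constructions and a depth $d^*$ depending only on $p$. The truth of $p$ in $H^*(A,g)$ is determined by the $d^*$-ball in $g$ of its free location variables. Let $h_0$ be this ball in $h$. By robustness $H^*(A,h)$ satisfies $p$, and hence so does $H^*(A,h_0)$. The new locations can be chosen outside any finite set, so Lemma 2.1(a) shows that $S$ is safe at $(h_0,s)$. ∎

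## 6 Conclusion and related work

Over nfcp arithmetics, the gracefulness established in [6] cannot extend to any program with an unbounded footprint. Strengthening the weakest precondition to another robust first-order assertion does not help, and neither does a universal invariant. We have not found this question treated in the literature.

Quantifier-free SL can be translated into first-order logic [7]. Frame Logic describes unbounded footprints by adding recursive definitions and a support operator (see [12]). Theorems 4.3 and 5.3 show that, in their settings, some addition to first-order logic is necessary. Collapse results for embedded finite models [3, 4] show that isomorphism-invariant properties such as connectivity remain undefinable over tame arithmetics. Theorem 4.3 also covers properties that depend on the arithmetic, and all robust sufficient preconditions at once.

The closest results in form are the theorem of Ajtai and Gurevich that first-order Datalog queries are bounded [1], and Rossman's homomorphism preservation theorem [14]. Both concern properties preserved by homomorphisms of relational structures. Memory safety is not such a property, since programs test pointers for disequality. The preservation theorems that would be relevant here fail on finite structures, both for extensions [17] and for generated substructures (see [5, §3.3]). Corollary 5.2 is a positive counterpart of the latter for heaps.

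Several ideas in the proofs are borrowed. Enlarging a finite structure by many small free pieces, so that first-order logic sees less of it, is the strategy of [14]. The combination of minimax and sampling follows Alon and Kleitman [2], whose method Chernikov and Simon applied to types over finite sets [8]. Step 2 of Lemma 3.5 is the splitting argument of Malliaris and Shelah [11]. Cores of $\exists\forall$ sentences are studied in [15]. The new ingredients are the normal form of Theorem 3.1 and its use of nfcp to make the added cells existentially definable.

We have not estimated the bounds, and the proofs have not been machine-checked. The converse in Theorem 4.3 uses an invariant. We leave open for exactly which arithmetics outside the reducts of Presburger arithmetic the bound holds without one. The ordered field of real numbers is a natural first case.
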